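\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb}
\newcommand{\mc}{\mathcal}
\newcommand{\mb}{\mathbb}
\newtheorem{tem}{Theorem}
\newtheorem{lem}[tem]{Lemma}
\newtheorem{cor}[tem]{Corollary}

\begin{document}

\title[Completion Rank of Surfaces and Spheres]{The Completion Rank of Polyhedral Surfaces and Spheres}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The face lattice of every polyhedral map of genus $g\geq 1$ embeds in the face lattice of a convex polytope of dimension $O(g^{1/3})$, and this is optimal on every surface. For polyhedral 3-spheres with at most $n$ vertices and $\Phi$ flags, the dimension needed in the worst case is $\Theta(\min\{n^{1/2},\Phi^{1/3}\})$, even when the sphere is shellable.
\end{abstract}
\maketitle

\section{Introduction}

Many cell complexes look like the boundary of a convex polytope without being one. This article asks how far from a polytope such a complex can be. By Steinitz's theorem, every polyhedral map on the 2-sphere comes from a 3-polytope \cite{steinitz}. The analogous statement fails if we raise either the genus of the surface or the dimension of the sphere, and we will measure both failures.

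The measure comes from a theorem of Dobbins \cite{dobbins}. Take a matrix with a row for each facet and a column for each vertex, put 1 at the incident pairs, and fill in the rest with numbers less than 1. Dobbins showed that a flag connected diamond lattice of rank $d+1$ is the face lattice of a polytope exactly when this can be done with a matrix of rank $d$. When it cannot, what is the least rank that can be reached? We call this number the completion rank. It is also the least dimension of a convex polytope whose face lattice contains the given lattice.

Our first result, Theorem \ref{tem:genus} in Section \ref{sec:genus}, says that the largest completion rank of a polyhedral map on a surface of Euler genus $g\geq1$ has order $g^{1/3}$. In particular, a single dimension serves for all maps on a given surface, however large their faces and vertex degrees are.

One dimension higher, topology gives no bound at all. Theorem \ref{tem:sphere} in Section \ref{sec:sphere} shows that a diamond lattice of rank 5 with $n$ vertices and $\Phi$ flags has completion rank $O(\min\{n^{1/2},\Phi^{1/3}\})$, and that one family of shellable 3-spheres attains both bounds. Theorem \ref{tem:high} finds the same orders of growth in every higher dimension for spheres with simplicial facets.

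Kalai \cite{kalai} and Pfeifle and Ziegler \cite{pz} showed that most simplicial spheres are not polytopal, by comparing their number with the bound of Goodman and Pollack on the number of polytopes \cite{gp}. This gives completion rank greater than $d$. Simplicial examples cannot go beyond $2d$, however, because of neighborly polytopes \cite{gale}. Embeddings into face lattices were studied by Fiorini, Kaibel, Pashkovich, and Theis, who minimize the number of facets of the target instead of its dimension \cite{fkpt}. Lee and Theis relate embeddings into subspace lattices to the least rank of a matrix with a given zero pattern \cite{lt}. We know of no published estimate for the growth of the completion rank of surfaces or spheres.

The closest quantitative work is on sign rank. Alon, Moran, and Yehudayoff showed that the largest sign rank of an $n\times n$ matrix of VC dimension 2 is between $\Omega(n^{1/2}/\log n)$ and $O(n^{1/2})$ \cite{amy}. From them and from \cite{afr} we take the idea of counting subrelations of a finite plane. Their upper bound does not apply here, since it only separates a set of points from the rest, while we must put the set on a supporting hyperplane. For our lower bounds, the main task is to fit these subrelations into a surface or a sphere while losing only a constant factor in size.

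Section \ref{sec:def1} sets up the terms used for surfaces, which are treated in Section \ref{sec:genus}. Section \ref{sec:def2} adds the terms used for spheres, which are treated in Section \ref{sec:sphere}. Section \ref{sec:rem} discusses explicit examples and what remains open.

\section{Definitions}\label{sec:def1}

Let $\mc{R}\subset I\times J$ be a relation between finite sets of rows $I$ and columns $J$. We call its elements incidences. A {\bf restriction} of $\mc{R}$ is the relation it induces between some of the rows and some of the columns. As in \cite{dobbins}, a {\bf filled 1-incidence matrix} of $\mc{R}$ is a real matrix $M$ with $[M]_{i,j}\leq 1$, where equality holds exactly at the incidences. The {\bf completion rank} $\rho(\mc{R})$ is the least rank of such a matrix. It is unchanged by transposition, and is at most the number of rows.

By an {\bf abstract $d$-polytope} $\mc{P}$ we mean a finite graded lattice of rank $d+1$ that is {\bf diamond}, meaning each interval of rank 2 has four elements. Its $k$-faces are the elements of rank $k+1$. For $k=0,1,d-2,d-1$ these are called vertices, edges, ridges, and facets. A {\bf flag} is a maximal chain. An element of rank at least 2 covers at least two elements and is their join. Hence each face is a join of vertices, and dually a meet of facets. We write $\rho(\mc{P})$ for the completion rank of the facet-vertex incidence of $\mc{P}$. An {\bf embedding} of lattices is a map $\varphi$ such that $a\leq b$ if and only if $\varphi(a)\leq\varphi(b)$.

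A finite regular cell complex is {\bf polyhedral} when any two closed cells meet in a closed cell or not at all. No geometry is assumed. A {\bf polyhedral map} is such a complex on a closed connected surface, and a {\bf polyhedral sphere} is such a complex on a sphere. With a least and a greatest element added, the cells of a map form an abstract 3-polytope, and those of a $(d-1)$-sphere form an abstract $d$-polytope. These lattices are flag connected in the sense of \cite{dobbins}, though our upper bounds will not need this. The {\bf Euler genus} of a surface is $g=2-\chi$.

To {\bf cut a corner} $v$ from a polygon with at least four vertices is to divide the polygon along the diagonal between the two neighbors of $v$. The piece that does not contain $v$ is the {\bf remainder}. Cutting a corner keeps a 2-dimensional complex polyhedral, since any other cell meets the old polygon in at most a vertex or an edge. We can cut any set of pairwise nonadjacent corners, one after another, provided three vertices remain.

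\section{Completion Rank and Genus}\label{sec:genus}

We begin with the result for surfaces.

\begin{tem}\label{tem:genus}
Every polyhedral map $\mc{P}$ on a surface of Euler genus $g$ satisfies
\[\rho(\mc{P})\leq 13\,g^{1/3}+54.\]

Moreover, every closed connected surface of Euler genus $g$, orientable or not, carries a polyhedral map with $\rho(\mc{P})\geq g^{1/3}/300$.
\end{tem}

The next lemma gives the geometric meaning of this. Its first half is the construction of \cite{dobbins}, applied to a matrix of arbitrary rank.

\begin{lem}\label{lem:embed}
For an abstract $d$-polytope $\mc{P}$ with $d\geq1$, $\rho(\mc{P})$ is the least dimension of a convex polytope $Q$ such that $\mc{P}$ embeds in the face lattice of $Q$. In particular $\rho(\mc{P})\geq d$. We may choose $Q$ to have the same vertices as $\mc{P}$, with the vertex set of each face of $\mc{P}$ being the vertex set of a face of $Q$.
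\end{lem}

\begin{proof}
Let $Q$ be the convex hull of the columns of a filled 1-incidence matrix $M$, so $\dim Q\leq {\rm rank}(M)$. For $a\in\mc{P}$, let $\varphi(a)$ be the face of $Q$ where $[x]_i=1$ for all facets $i\geq a$. Since $a$ is the meet of these facets, column $j$ lies in $\varphi(a)$ if and only if $j\leq a$. Thus the columns are distinct vertices of $Q$, and since each face of $\mc{P}$ is a join of vertices, $\varphi$ is an embedding.

Conversely, let $\varphi$ embed $\mc{P}$ in the face lattice of a polytope $Q\subset\mb{R}^k$ with the origin in its interior. For each facet $i$, the face $\varphi(i)$ is proper and nonempty, so it is defined by a valid inequality $\langle h_i,x\rangle\leq1$. For each vertex $j$, choose $w_j$ in the relative interior of $\varphi(j)$. Then $\langle h_i,w_j\rangle=1$ if and only if $\varphi(j)\subset\varphi(i)$. These inner products form a filled 1-incidence matrix of rank at most $k$.
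\end{proof}

\begin{cor}
The vertices of a polyhedral map of Euler genus $g$ can be placed in convex position in dimension at most $13g^{1/3}+54$, so that the vertices of each cell are exactly those of a face of the convex hull.
\end{cor}

All our upper bounds will be assembled from three standard operations. The last one is the trigonometric moment curve \cite{gale}, and has a counterpart for sign rank \cite{afr}.

\begin{lem}\label{lem:ops}
The following hold, as do their transposes.
\begin{enumerate}
\item If the rows of $\mc{R}$ are split into two sets, with restrictions $\mc{R}_1$ and $\mc{R}_2$, then $\rho(\mc{R})\leq\rho(\mc{R}_1)+\rho(\mc{R}_2)$.
\item If $\mc{R}_1,\mc{R}_2\subset I\times J$, then $\rho(\mc{R}_1\cup\mc{R}_2)+1\leq(\rho(\mc{R}_1)+1)(\rho(\mc{R}_2)+1)$.
\item If each row of $\mc{R}$ has at most $t$ incidences, then $\rho(\mc{R})\leq2t$.
\end{enumerate}
\end{lem}

\begin{proof}
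For (1), stack the two matrices. For (2), use $M_1+M_2-M_1\circ M_2$, where $\circ$ is the entrywise product. Its entries are $1-(1-[M_1]_{i,j})(1-[M_2]_{i,j})$.

For (3), give the columns distinct angles $\theta_j\in[0,2\pi)$ and let
\[p_i(\theta)=c_i\prod_{j:\,(i,j)\in\mc{R}}\bigl(1-\cos(\theta-\theta_j)\bigr),\]
with $c_i>0$ chosen so that $p_i$ has mean 1 on the circle. Then $[M]_{i,j}=1-p_i(\theta_j)$ is a filled 1-incidence matrix. Its rank is at most $2t$, because $1-p_i$ is a linear combination of $\cos k\theta$ and $\sin k\theta$ for $1\leq k\leq t$.
\end{proof}

\begin{lem}\label{lem:small}
Suppose $\mc{R}$ has $n$ columns, and any two rows have at most $s$ incident columns in common, where $s\geq2$. Then
\[\rho(\mc{R})\leq(2s+1)\sqrt n\qquad\text{and}\qquad\rho(\mc{R})\leq(2s+3)|\mc{R}|^{1/3}.\]
\end{lem}

\begin{proof}
We may assume $\mc{R}\neq\emptyset$. If $k=\lfloor\sqrt n\rfloor+1$ rows each had more than $s\sqrt n$ incidences, the number of columns incident to at least one of them would exceed
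\[ks\sqrt n-s\binom k2\geq \frac{ks\sqrt n}{2}>n.\]
So at most $\sqrt n$ rows have this many incidences. They contribute at most $\sqrt n$ to the completion rank, and by Lemma \ref{lem:ops} the other rows contribute at most $2s\sqrt n$.

Now let $t=|\mc{R}|^{1/3}$. The columns with at most $t$ incidences contribute at most $2t$. There are at most $t^2$ other columns, and by the first bound these contribute at most $(2s+1)t$.
\end{proof}

For the lower bounds we will build complexes in which many incidences can be switched off independently. For the rest of the article, $q\geq17$ is a prime and $m=\lfloor q/4\rfloor$, so $q/5\leq m<q/4$. The proof of the next lemma is the linear independence argument of R\'onyai, Babai, and Ganapathy for counting zero patterns \cite{rbg}. We apply it only to the entries that can be switched, which avoids losing a logarithmic factor.

\begin{lem}\label{lem:count}
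Let $|I|=mq$, $|J|=q^2$, and let $E\subset I\times J$ have size $mq(q-1)/2$. Suppose that for each $S\subset E$ we have an abstract $d$-polytope $\mc{P}_S$, $d\geq3$, with some facets labeled by $I$ and some vertices labeled by $J$, such that a pair in $E$ is incident if and only if it is not in $S$. Then $\rho(\mc{P}_S)>q/136$ for all but at most $2^{3|E|/4}$ of the $2^{|E|}$ sets $S$.
\end{lem}

\begin{proof}
Let $r$ be the integer part of
\[\frac{|E|}{8(|I|+|J|)}=\frac{m(q-1)}{16(m+q)}\geq\frac{q-1}{96},\]
and call $S$ bad if $\rho(\mc{P}_S)<r$. If $S$ is not bad, then $\rho(\mc{P}_S)+1>(q-1)/96$. Since $\rho(\mc{P}_S)\geq3$, this gives $\rho(\mc{P}_S)>(q-1)/128\geq q/136$.

It remains to count bad sets, and we may assume $r\geq1$. If $S$ is bad, subtract a filled 1-incidence matrix of least rank from the all ones matrix. The result has rank at most $r$, so there are vectors $x_i,y_j\in\mb{R}^r$ such that, for $(i,j)\in E$, we have $\langle x_i,y_j\rangle\neq0$ exactly when $(i,j)\in S$. Collect these vectors in a point $z_S\in\mb{R}^k$, where $k=r(|I|+|J|)\leq|E|/8$.

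Consider the polynomials $p_S=\prod_{(i,j)\in S}\langle x_i,y_j\rangle$ on $\mb{R}^k$. For bad sets $S$ and $T$, we have $p_S(z_T)\neq0$ if and only if $S\subset T$. When the bad sets are listed by size, the matrix of values $p_S(z_T)$ is triangular with nonzero diagonal. So these polynomials are linearly independent. They have degree at most $2|E|$, and their number is therefore at most
\[\binom{2|E|+k}{k}\leq\left(\frac{{\rm e}\,(2|E|+k)}{k}\right)^k\leq(17{\rm e})^{|E|/8}<2^{3|E|/4}.\]
The middle inequality holds because the second expression increases with $k$.
\end{proof}

The upper bound in Theorem \ref{tem:genus} comes from isolating a part of the map with $O(g)$ incidences, and distributing the other incidences evenly as in Hakimi's orientation theorem \cite{hakimi}. The maps for the lower bound are Cayley maps \cite{gt}, in which lines of a finite plane appear as polygons.

\begin{proof}[Proof of Theorem \ref{tem:genus}]
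Regard the facet-vertex incidence as a bipartite graph whose nodes are the rows and columns. This graph can be drawn on the surface. By Euler's formula, the number $e(X)$ of incidences inside any set of nodes $X$ satisfies $e(X)\leq2|X|+2g$. Choose $X$ to maximize $e(X)-3|X|$. Comparing with the empty set gives $|X|\leq e(X)/3$, and hence
\[e(X)\leq6g.\]

For any set of nodes $Y$ disjoint from $X$, maximality gives $e(X\cup Y)-e(X)\leq3|Y|$. So any $k$ incidences that are not inside $X$ have at least $k/3$ distinct endpoints outside $X$. By Hall's theorem, we can assign each incidence not inside $X$ to one of its endpoints outside $X$, so that no node receives more than three.

We now split the relation into three blocks and use Lemma \ref{lem:ops}. The first block consists of the rows outside $X$, with all columns. It is the union of a relation with at most three incidences per row and a relation with at most three per column, so its completion rank is at most $7\cdot7-1=48$. The second block consists of the rows in $X$ and the columns outside $X$. It has at most three incidences per column, so its completion rank is at most 6. The third block consists of the rows and columns in $X$. Two polygons share at most two vertices, so by Lemma \ref{lem:small} its completion rank is at most $7(6g)^{1/3}\leq13g^{1/3}$. This proves the first part.

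For the second part, define vectors in $\mb{F}_q^2$ by
\begin{align*}
v_k&=(k,k^2) && (m\leq k\leq2m),\\
u_k&=v_{k+1}-v_k=(1,2k+1) && (m\leq k<2m).
\end{align*}
Their slopes are distinct integers between $m$ and $4m-1$, so no two of these $2m+1$ vectors are parallel. Take $\mb{F}_q^2$ as vertex set, and join two points when they differ by one of these vectors. For each point $a$ and each $m\leq k<2m$, attach the triangle $(a,a+v_k,a+v_{k+1})$. For $w$ equal to $v_m$, $v_{2m}$, or one of the $u_k$, attach one $q$-gon $(a,a+w,a+2w,\dots)$ along each line with direction $w$.

In the link of the origin, the triangles give the edges $\{v_k,v_{k+1}\}$, $\{-v_k,u_k\}$, and $\{-u_k,-v_{k+1}\}$, and the $q$-gons give the edges $\{w,-w\}$. These form the single cycle
\[v_{2m},\dots,v_m,\ -v_m,u_m,-u_m,\ -v_{m+1},u_{m+1},-u_{m+1},\ \dots,\ -v_{2m}.\]
The complex is invariant under translations, so it is a closed surface. It is connected because $v_m$ and $u_m$ span $\mb{F}_q^2$.

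This surface is orientable. With the triangles oriented as written, an edge in two triangles is traversed once in each direction. The edges of a $q$-gon are all traversed in the same direction by their triangles, and we give the $q$-gon the opposite direction.

The complex is also polyhedral. Two lines share at most one point. An edge joining two vertices of a $q$-gon is parallel to its line, and so is one of its sides. Finally, the graph is simple, the triangles have distinct vertex sets, and no triangle lies on a line.

Let $J$ be the set of vertices and $I$ the set of the $mq$ polygons in the directions $u_k$. In each of these polygons choose $(q-1)/2$ pairwise nonadjacent corners, and let $E\subset I\times J$ be the set of chosen corners. For $S\subset E$, cut the corners in $S$, and pass the label of each polygon to its remainder. By Lemma \ref{lem:count}, one of the resulting maps has completion rank greater than $q/136$. It has $q^2$ vertices and at most $(2m+1)q^2+|E|<q^3$ edges. Hence it has fewer than $4q^3$ flags, and Euler genus $g_q<q^3$.

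Now let a surface of Euler genus $g$ be given. If $g<34^3$, any triangulation will do, since $\rho\geq3$. Otherwise Bertrand's postulate gives a prime $q\geq17$ with $g^{1/3}/2\leq q\leq g^{1/3}$. Triangulate the surface that has Euler genus $g-g_q>0$ and the same orientability as the given one. Form its connected sum with our map along one of the original triangles. This is a map on the given surface. It is polyhedral, because cells from different summands meet in an intersection of two proper faces of the deleted triangle. The restriction to $I\times J$ has not changed, so Lemma \ref{lem:count} applies to these connected sums as well, and one of them has $\rho>q/136\geq g^{1/3}/272$.
\end{proof}

\section{Definitions}\label{sec:def2}

The {\bf cone} over a complex $K$ with a new apex $z$ consists of the cells of $K$, the vertex $z$, and a {\bf pyramid} $z*\sigma$ for each cell $\sigma$ of $K$. Attaching cones with distinct apexes to subcomplexes of a polyhedral complex gives a polyhedral complex. Indeed, $(z*\sigma)\cap(z'*\tau)$ is $z*(\sigma\cap\tau)$ if $z=z'$, and is $\sigma\cap\tau$ otherwise. The {\bf suspension} of $K$ is the union of two cones over $K$. To {\bf star} a facet is to replace it by the cone over its boundary. Both operations take polyhedral spheres to polyhedral spheres.

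Suppose the two facets at a ridge $G$ of a polyhedral sphere are pyramids over $G$, and no cell contains both apexes. To {\bf merge} them is to delete $G$ and make their union a single facet. The sphere stays polyhedral. Any other cell misses one of the apexes, so it meets the union in its intersection with the other pyramid, and this is a cell that does not contain $G$. A sphere has {\bf simplicial facets} when all of its ridges are simplices.

A {\bf shelling} of a 2-disk or 2-sphere is an ordering of its polygons in which each one after the first meets the union of the earlier ones in a path with at least one edge. The last polygon of a sphere meets them in its whole boundary instead. A polyhedral 3-sphere is {\bf shellable} when its facets can be ordered so that each one after the first meets the union of the earlier ones in a nonempty initial part of a shelling of its boundary. We use the classical fact that every polyhedral 2-disk has a shelling \cite{dk}. It implies that any disk subcomplex of a polyhedral 2-sphere is an initial part of a shelling: shell the disk, then follow a shelling of the complementary disk backwards.

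\section{Spheres}\label{sec:sphere}

We now measure a complex by its size.

\begin{tem}\label{tem:sphere}
Every abstract 4-polytope $\mc{P}$ with $n$ vertices and $\Phi$ flags satisfies
\[\rho(\mc{P})\leq\min\{34\,n^{1/2},\ 36\,\Phi^{1/3}\}.\]

Moreover, for every prime $q\geq17$ there is a shellable polyhedral 3-sphere with at most $2q^2$ vertices, $O(q^3)$ flags, and completion rank greater than $q/136$.
\end{tem}

Two facets may now share many vertices, so Lemma \ref{lem:small} does not apply. We will instead remove sparse rows and sparse columns in turn. For a fixed relation and a real number $k$, let $f(k)$ be the largest completion rank of a restriction with at most $k$ rows \emph{or} at most $k$ columns. Note that $f(k)\leq k$, and $f(k)=0$ for $k<1$. In a given restriction, let $c(i,i')$ be the number of columns incident to both of the rows $i$ and $i'$.

\begin{lem}\label{lem:peel}
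Let $k\geq1$. Suppose each restriction with at most $k$ rows and at most $k$ columns satisfies $\sum c(i,i')\leq B$, where the sum is over all ordered pairs of rows, equal pairs included. Then
\[f(k)\leq8\sqrt{B/k}+f(k/4).\]
\end{lem}

\begin{proof}
The sum equals the sum of the squares of the numbers of incidences in the columns. By the Cauchy-Schwarz inequality, each such restriction has at most $\sqrt{kB}$ incidences. This conclusion is symmetric in rows and columns, so it is enough to treat a restriction with at most $k$ columns and any number of rows.

At most $k/4$ of its rows have more than $4\sqrt{B/k}$ incidences. Otherwise $\lfloor k/4\rfloor+1\leq k$ of them would together have more than $\sqrt{kB}$ incidences. These rows contribute at most $f(k/4)$, and by Lemma \ref{lem:ops} the others contribute at most $8\sqrt{B/k}$.
\end{proof}

We will bound this sum by counting pairs of vertices, as in Bayer's quadratic inequalities for 4-polytopes \cite{bayer}. The spheres will be built from layers of surfaces, an idea used by Eppstein, Kuperberg, and Ziegler \cite{ekz} and by Pfeifle and Ziegler \cite{pz}. Here all the layers are 2-spheres on the same vertices, and one parallel class of lines of a finite plane is inserted between each layer and the next.

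\begin{proof}[Proof of Theorem \ref{tem:sphere}]
Consider a restriction to at most $k$ facets and at most $k$ vertices, and suppose two distinct facets share $c\geq4$ of these vertices. Their meet is then a 2-face $G$. By the diamond condition, each vertex of $G$ lies in exactly two edges of $G$. So among the pairs of these $c$ vertices, at most $c$ span an edge, and at least $\binom c2-c\geq2(c-3)$ have join $G$.

Such a pair of vertices determines $G$, and therefore determines the two facets. Summing over unordered pairs of distinct facets gives $\sum2\max\{c-3,0\}\leq k^2/2$. Ordered pairs of distinct facets thus contribute at most $3k^2+k^2/2$ to the sum in Lemma \ref{lem:peel}, and equal pairs contribute at most $k^2$. With $B=9k^2/2$ we get $f(k)\leq17\sqrt k+f(k/4)$, and hence $f(k)\leq34\sqrt k$ for all $k$. Taking $k=n$ gives the first bound.

Let $t=\Phi^{1/3}$. Each incidence extends to a flag, so at most $t^2$ facets have more than $t$ vertices. By Lemma \ref{lem:ops},
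\begin{equation}\label{eq:flags}
\rho(\mc{P})\leq2t+f(t^2),
\end{equation}
which is at most $36t$. This proves the first part.

For the second part, we first describe the layers. The grid vertices are the pairs $(x,y)$ with $x\in\{1,\dots,q\}$ and $y\in\mb{F}_q$. For an integer $s$ and $b\in\mb{F}_q$, write
\[a_x=(x,\,sx+b),\qquad a'_x=(x,\,sx+b+1),\]
and let $Z_{s,b}$ be the cycle $a_1,\dots,a_q,a'_q,\dots,a'_1$. We fill this cycle with three different disks.
\begin{itemize}
\item The upper disk $U_{s,b}$ is triangulated by the $2q-3$ diagonals $a_xa'_{x+1}$ and $a_xa'_{x+2}$.
\item The lower disk $L_{s,b}$ is triangulated by the $2q-3$ diagonals $a'_xa_{x+1}$ and $a'_xa_{x+2}$.
\item The middle disk $D_{s,b}$ has a new interior vertex $o_{s,b}$. It consists of the polygon $F_{s,b}=(o_{s,b},a_1,\dots,a_q)$ and the triangles joining $o_{s,b}$ to the other edges of $Z_{s,b}$.
\end{itemize}
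For fixed $s$, the $q$ upper disks form an annulus $A_s$. The construction rests on the identity
\[A_s=\bigcup_bU_{s,b}=\bigcup_bL_{s+1,b}.\]
To verify it, list the triangles. Both unions consist of
\begin{gather*}
\{(x,y),\ (x+1,y+s),\ (x+2,y+2s+1)\},\\
\{(x,y),\ (x+1,y+s+1),\ (x+2,y+2s+1)\},\\
\{(1,y),\ (1,y+1),\ (2,y+s+1)\},\\
\{(q-1,y-s),\ (q,y),\ (q,y+1)\},
\end{gather*}
for $1\leq x\leq q-2$ and $y\in\mb{F}_q$. The two boundary cycles of $A_s$, at $x=1$ and $x=q$, do not depend on $s$. Cap each of them with a cone, using the same two caps for all $s$, to get a 2-sphere $\Sigma_s$.

Let $K$ be the union of $\Sigma_0,\dots,\Sigma_m$ and the disks $D_{s,b}$ with $1\leq s\leq m$, where cells with the same vertices are identified. We claim $K$ is polyhedral. The ends of an edge between grid vertices differ, up to sign, by
\[(0,1),\qquad(1,j)\ \text{ with }0\leq j\leq m+1,\qquad\text{or}\qquad(2,2j+1)\ \text{ with }0\leq j\leq m.\]
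A chord of $F_{s,b}$ between grid vertices would require $2s\equiv2j+1\pmod q$. This is impossible, since both numbers lie between 0 and $2m+1<q$. There is no chord at $o_{s,b}$ either. So $F_{s,b}$ meets each edge or triangle in at most a vertex or an edge. Two of the polygons $F_{s,b}$ share at most one vertex, since their grid vertices form distinct lines of $\mb{F}_q^2$. All other cells are simplices, and the claim follows.

Let $J$ be the set of grid vertices, $I$ the set of the $mq$ polygons $F_{s,b}$, and $E$ the set of their corners $a_2,a_4,\dots,a_{q-1}$. Given $S\subset E$, cut the corners in $S$. This subdivides the middle disks and keeps $K$ polyhedral.

We now build a sphere $\mc{P}_S$ by attaching cones, each with a new apex. Start with the cone over $\Sigma_0$. For $s=1,\dots,m$ in order, and for each $b$ in turn, attach the cone over the 2-sphere $L_{s,b}\cup D_{s,b}$, and then the cone over $D_{s,b}\cup U_{s,b}$.

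The interior edges of $D_{s,b}$ occur in no earlier cone. Neither do the diagonals of $U_{s,b}$: their differences $(1,s+1)$ and $(2,2s+1)$ do not occur before stage $s$, and their left ends determine $b$. Every polygon of these two disks contains one of these new edges. So the two cones meet what has already been built exactly in $L_{s,b}$ and in $D_{s,b}$ respectively.

By induction, each step glues a ball to a ball along a disk in their boundaries. The two steps replace $L_{s,b}$ by $U_{s,b}$ in the boundary, and so by the identity above, stage $s$ changes the boundary from $\Sigma_{s-1}$ to $\Sigma_s$. Attaching a last cone over $\Sigma_m$ gives a 3-sphere $\mc{P}_S$. It is polyhedral, since it consists of cones over subcomplexes of $K$.

To shell $\mc{P}_S$, take the cones in the order they were attached. Within each cone, order the pyramids by a shelling of the base sphere. For cones other than the first and last, choose this shelling to begin with the disk of attachment. Consider a pyramid $z*\sigma$, and let $\pi$ be the intersection of $\sigma$ with the polygons before it in this shelling. If $\sigma$ is the first polygon, the pyramid meets the earlier facets in $\sigma$, unless it is the first facet of all. Otherwise it meets them in $\sigma\cup(z*\pi)$ when $\sigma$ lies in an earlier cone, and in $z*\pi$ when it does not. In each case this is a disk, except at the last facet of all, where it is the whole boundary. Thus $\mc{P}_S$ is shellable.

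The sphere has $q^2+3mq+4\leq2q^2$ vertices. The polygons of $K$ have $O(q^3)$ sides in total, and each polygon is the base of two pyramids, so there are $O(q^3)$ flags. Give the label of $F_{s,b}$ to one of the two pyramids over its remainder. Lemma \ref{lem:count} now provides a set $S$ with $\rho(\mc{P}_S)>q/136$.
\end{proof}

The same exponents persist in higher dimensions when the faces of low dimension are small.

\begin{tem}\label{tem:high}
Let $\mc{P}$ be an abstract $d$-polytope with $n$ vertices and $\Phi$ flags, where $d\geq4$. If each $(d-3)$-face has at most $s$ vertices, then $\rho(\mc{P})\leq(16\sqrt s+26)\Phi^{1/3}$. If each ridge is a simplex, then also $\rho(\mc{P})\leq(2d-1)\sqrt n$.

Moreover, for every prime $q\geq17$ there is a polyhedral $(d-1)$-sphere with simplicial facets that has $O_d(q^2)$ vertices, $O_d(q^3)$ flags, and completion rank greater than $q/136$.
\end{tem}

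\begin{proof}
We bound the sum in Lemma \ref{lem:peel}. Equal pairs of facets contribute at most $\Phi$. Pairs that meet in a ridge contribute at most the number of chains consisting of a vertex, a ridge, and a facet, which is again at most $\Phi$. Every other pair contributes at most $s$. We may therefore take $B=sk^2+2\Phi$, which gives
\[f(k)\leq8\sqrt{sk}+8\sqrt{2\Phi/k}+f(k/4).\]
Let $t=\Phi^{1/3}$. Apply this to $k=t^2,t^2/4,\dots$ as long as $k>t$, and finish with $f(k)\leq k\leq t$. Summing the two geometric series gives $f(t^2)\leq(16\sqrt s+16\sqrt2+1)t$. Inequality \eqref{eq:flags} holds in every dimension, and the first bound follows. If the ridges are simplices, two facets share at most $d-1$ vertices, and the second bound is Lemma \ref{lem:small}.

For $d=4$, take the spheres $\mc{P}_S$ above and merge the two pyramids over each remainder. The merged facets receive the labels $I$, and every unlabeled cell is now a simplex.

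To pass from $d$ to $d+1$, take the suspension. For each labeled cell $G$, star the two pyramids over $G$. Then merge the two new pyramids over $G$, and pass the label of $G$ to the merged facet. Again every unlabeled cell is a simplex, and each labeled facet contains the same grid vertices as before. This step adds $2mq+2$ vertices, and multiplies the number of flags by a factor bounded in terms of $d$. Lemma \ref{lem:count} applies to the resulting family in each dimension.
\end{proof}

\begin{cor}
Fix one of the following classes: polyhedral maps, abstract 4-polytopes, shellable polyhedral 3-spheres, or polyhedral spheres of a given dimension at least 3 with simplicial facets. For large $n$ and $\Phi$, the greatest completion rank of a member with at most $n$ vertices and at most $\Phi$ flags is $\Theta(\min\{n^{1/2},\Phi^{1/3}\})$.
\end{cor}

\begin{proof}
The upper bounds are Lemma \ref{lem:small} and Theorems \ref{tem:sphere} and \ref{tem:high}. For the lower bounds, use Bertrand's postulate to choose $q$ within a factor of 2 of a sufficiently small constant times $\min\{n^{1/2},\Phi^{1/3}\}$. Then take the spheres of these theorems, or the map on $\mb{F}_q^2$ from the proof of Theorem \ref{tem:genus}.
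\end{proof}

\section{Concluding Remarks}\label{sec:rem}

Lemma \ref{lem:count} uses only which entries equal 1, and not the fact that the others are smaller. The same orders of growth therefore hold for the least rank of a real matrix whose zeros are exactly the incidences, which is the quantity studied in \cite{lt}. In the other direction, the angles in Lemma \ref{lem:ops} can be given rational sines and cosines, so all our upper bounds are attained by rational matrices. For the worst members of these classes, convexity and rationality together cost only a constant factor.

Almost every set of corners $S$ gives an extremal example, but we cannot name one. A weaker explicit bound holds for the 3-sphere with no corners cut. Restrict its incidence to the labeled facets and the grid vertices with $x\leq m$. This gives a square 0/1 matrix with $m$ ones in each row and column. The Fourier transform in $b$ and $y$ splits it into one all ones block and $q-1$ submatrices of the Fourier matrix of order $q$, so its second singular value $\sigma_2$ is at most $\sqrt q$. By \cite[Theorem 6]{amy}, a $\Delta$-regular 0/1 matrix of order at least $2\Delta$ has sign rank at least $\Delta/\sigma_2$. Subtracting a constant slightly less than 1 from the entries of a filled 1-incidence matrix shows that the sign rank is at most $\rho+1$. Hence this sphere has $\rho\geq m/\sqrt q-1$, which is of order $n^{1/4}$.

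We have not determined the growth for arbitrary abstract $d$-polytopes with $d\geq5$, where a face can have many vertices and also lie in many facets. Separating the facets with more than $\Phi^{1/2}$ vertices from the others gives $\rho\leq3\Phi^{1/2}$ in every dimension. The exponent of $\Phi$ is therefore between $1/3$ and $1/2$, and by Theorem \ref{tem:high} any family exceeding $1/3$ must have unboundedly large faces of codimension 3.

\end{document}
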